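# A Short Proof of the Cheeger Inequality for the Normalized Laplacian Tensor of an Even-Uniform Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected weighted $r$-uniform hypergraph with $r$ even. Chang, Chen, Qi, and Yan proved that the second smallest Z-eigenvalue $\lambda_1$ of their normalized Laplacian tensor satisfies $\lambda_1\le\frac{r^2}{4}2^{r/2}h_G$, where $h_G$ is the Cheeger constant. We give a short, self-contained proof with the same constant. It translates the sign vector of a cut by an amount that never has to be computed. Under the same hypotheses, a further estimate for this vector multiplies the bound by $(\frac1r+\frac{h_G}{2})^{r/2-1}$, which is less than one when $r\ge4$. The refined bound is attained for every even $r$.

**Key words.** Cheeger inequality, Laplacian tensor, uniform hypergraph, Z-eigenvalue

**AMS subject classifications.** 05C50, 05C65, 15A69

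## 1. Introduction.

Spectral clustering replaces the search for a sparse cut by an eigenvalue problem. For graphs, the two problems are linked by the Cheeger inequalities [5]. When the data are related in groups rather than in pairs, one works with a hypergraph, and a tensor can take the place of the Laplacian matrix.

Hu and Qi [6] used Z-eigenvalues to define the algebraic connectivity of an even-uniform hypergraph. Chen, Qi, and Zhang [4] introduced a normalized Laplacian tensor based on the star expansion and proved a Cheeger inequality for it. Chang, Chen, Qi, and Yan [3] then treated the tensor based on the clique expansion. For a connected weighted hypergraph of even order $r$, their main spectral result [3, Theorem 3.4] is

$$\lambda_1\le\kappa\,2^{r/2}h_G,\qquad \kappa=r^2/4. \tag{1.1}$$

Their proof, the only one we know, has three stages. It determines the Z-eigenvectors of the eigenvalue $0$, derives a variational formula for $\lambda_1$ from a KKT system with two multipliers, and evaluates the cost of an explicit unit vector built from three normalizing constants.

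**Our contributions.** I. We give a simpler proof of (1.1). One observation, that the tensor maps every vector into a fixed subspace, handles the first two stages. In the third, the normalizing constants are replaced by the inequality $(c+1)^2+(c-1)^2\ge2$. No result of [3] is used. II. With the same hypotheses and the same test vector, we improve (1.1) strictly for every even $r\ge4$. A single edge gives equality in the new bound.

Section 2 fixes the notation. Subsection 3.1 contains the whole proof of (1.1), followed by a comparison with earlier arguments. The refinement is in subsection 3.2, and section 4 concludes.

## 2. Preliminaries.

Throughout, $r\ge2$ is even and $G=(V,E,s)$ is a weighted $r$-uniform hypergraph on $V=\{1,\dots,n\}$, $n\ge r$. Thus each edge $e$ is an $r$-element subset of $V$ with a weight $s_e>0$. We assume that all degrees $d_i=\sum_{e\ni i}s_e$ are positive, which is automatic if $G$ is connected. The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_i$ is the $i$th coordinate vector. Put

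$$t_i=d_i^{1/r},\qquad \mathbf t=(t_1,\dots,t_n)^\top,\qquad \mathbf u_{ij}=\frac{\mathbf e_i}{t_i}-\frac{\mathbf e_j}{t_j}.$$

The normalized Laplacian tensor of [3] is the symmetric tensor

$$\mathcal L=\sum_{e\in E}s_e\sum_{\{i,j\}\subseteq e}\underbrace{\mathbf u_{ij}\circ\cdots\circ\mathbf u_{ij}}_{r\text{ times}},$$

where each unordered pair is counted once, as in the proof of [3, Theorem 3.4]. Its contractions with $\mathbf x\in\mathbb R^n$ are

$$\mathcal L\mathbf x^{r-1}=\sum_{e\in E}s_e\sum_{\{i,j\}\subseteq e}(\mathbf u_{ij}^\top\mathbf x)^{r-1}\mathbf u_{ij}, \tag{2.1}$$

$$f(\mathbf x):=\mathcal L\mathbf x^{r}=\sum_{e\in E}s_e\sum_{\{i,j\}\subseteq e}\Big(\frac{x_i}{t_i}-\frac{x_j}{t_j}\Big)^r. \tag{2.2}$$

In particular, $\nabla f(\mathbf x)=r\mathcal L\mathbf x^{r-1}$.

**Definition 2.1** (see [10, 11]). *A real number $\lambda$ is a Z-eigenvalue of $\mathcal L$, with Z-eigenvector $\mathbf x\in\mathbb R^n$, if $\mathcal L\mathbf x^{r-1}=\lambda\mathbf x$ and $\|\mathbf x\|=1$. Its geometric multiplicity is the dimension of the span of its Z-eigenvectors.*

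For a partition of $V$ into nonempty sets $A$ and $B$, let $\partial A$ be the set of edges that meet both. With $\operatorname{vol}S=\sum_{i\in S}d_i$ and $\operatorname{cut}(A)=\sum_{e\in\partial A}s_e$, the Cheeger constant is

$$h_G=\min_{(A,B)}\frac{\operatorname{cut}(A)}{\min(\operatorname{vol}A,\operatorname{vol}B)}.$$

## 3. The Cheeger inequality.

### 3.1. A short proof.

Let $H$ be the span of the vectors $\mathbf u_{ij}$ with $i,j$ in a common edge. Then $\mathbf x\in H^\perp$ exactly when $x_i/t_i$ is constant on each connected component. For connected $G$, this says that $H=\mathbf t^\perp$.

**Lemma 3.1.** *The Z-eigenvalues of $\mathcal L$ are nonnegative, and the Z-eigenvectors of $0$ are the unit vectors of $H^\perp$. The smallest positive Z-eigenvalue is $\mu=\min\{f(\mathbf x):\mathbf x\in H,\ \|\mathbf x\|=1\}$.*

*Proof.* Every Z-eigenpair satisfies $\lambda=f(\mathbf x)$. Since $r$ is even, $f$ is nonnegative and vanishes exactly on $H^\perp$, where (2.1) also vanishes. This proves the first sentence and shows that $\mu>0$.

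By (2.1), $\mathcal L\mathbf x^{r-1}$ always lies in $H$. Hence a Z-eigenvector with $\lambda>0$ lies in $H$, and so $\lambda\ge\mu$. At a minimizer $\mathbf y$, the gradient $r\mathcal L\mathbf y^{r-1}$ lies in $H$ and is normal to the unit sphere of $H$, so it is a multiple of $\mathbf y$. Thus $\mathbf y$ is a Z-eigenvector, with eigenvalue $f(\mathbf y)=\mu$. ∎

The geometric multiplicity of $0$ is therefore the number of components. For connected $G$ it is one, and the second smallest Z-eigenvalue is $\lambda_1=\mu$. This recovers Theorems 3.2 and 3.3 of [3]. We can now prove the main theorem.

**Theorem 3.2** ([3, Theorem 3.4]). *If $G$ is a connected weighted $r$-uniform hypergraph with $r$ even, then $\lambda_1\le\kappa2^{r/2}h_G$, where $\kappa=r^2/4$.*

*Proof.* Let $(A,B)$ attain $h_G$, and let $m=\min(\operatorname{vol}A,\operatorname{vol}B)$. Set

$$x_i=\begin{cases}(c+1)\,t_i&\text{if } i\in A,\\ (c-1)\,t_i&\text{if } i\in B.\end{cases}$$

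Changing $c$ translates $\mathbf x$ along $\mathbf t$, so we may choose $c$ with $\mathbf x\in\mathbf t^\perp=H$. In (2.2), a pair split by the cut contributes $2^r$, and any other pair contributes $0$. Lemma 3.1 and homogeneity give

$$\lambda_1\|\mathbf x\|^r\le f(\mathbf x)=2^r\sum_{e\in\partial A}s_e\,|e\cap A|\,|e\cap B|\le2^r\kappa\,h_G\,m. \tag{3.1}$$

For $S=A$ or $B$, expanding the integer power gives $\big(\sum_{i\in S}t_i^2\big)^{r/2}\ge\sum_{i\in S}t_i^r\ge m$. Hence

$$\|\mathbf x\|^2\ge\big((c+1)^2+(c-1)^2\big)m^{2/r}\ge2m^{2/r}. \tag{3.2}$$

Substituting $\|\mathbf x\|^r\ge2^{r/2}m$ into (3.1) proves the theorem. ∎

*Remark.* The plan of testing a variational formula on a cut is classical [5]. The count of split pairs and the comparison of $\sum t_i^2$ with the volume are taken from [3], and $\mathbf x$ is a scalar multiple of the vector used there. The saving comes from fixing the jump across the cut instead of the length of the vector. The cost is then immediate, and (3.2) holds for every $c$. There are no coefficients to find, no unit length to verify, and no normalizing constants to eliminate. Likewise, working inside $H$ removes the second multiplier and the separate study of the eigenvalue $0$, which [3] adapts from [9].

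Both devices have precedents for graphs. Rayleigh quotients that are invariant under translation appear in the work of Amghibech [1] and of Bühler and Hein [2] on the $p$-Laplacian; see also [7]. Lee, Oveis Gharan, and Trevisan [8, Lemma 2.1] and Tudisco and Hein [12, Theorem 5.1] estimate combinations of indicator vectors without specifying the coefficients. The $p$-Laplacian estimate with $p=r$, applied to the whole vector, would give $2^{r-1}$ in place of $2^{r/2}$. Treating the two sides separately in (3.2) keeps the constant of [3].

### 3.2. A refinement that is attained.

Estimate (3.2) allows one vertex to carry the entire volume of its side. Uniformity prevents this when the cut is sparse, which leads to a better bound.

**Theorem 3.3.** *If $G$ is a connected weighted $r$-uniform hypergraph with $r$ even, then*

$$\lambda_1\le\kappa2^{r/2}h_G\Big(\frac1r+\frac{h_G}{2}\Big)^{r/2-1}. \tag{3.3}$$

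*For every even $r$, equality holds when $G$ consists of a single edge.*

*Proof.* Keep $A$, $B$, $m$, and $\mathbf x$ as above. Put $\theta=1-\frac2r$, $\rho=\frac1r+\frac{h_G}2$, and $\rho_S=\max_{i\in S}d_i/\operatorname{vol}S$ for $S=A,B$. For $i\in A$,

$$r\,d_i\le\sum_{e\cap A\ne\emptyset}s_e|e|=\operatorname{vol}A+\sum_{e\in\partial A}s_e|e\cap B|.$$

Thus $\rho_A\le\frac1r+\frac1{rm}\sum_{e\in\partial A}s_e|e\cap B|$. Adding the corresponding bound for $B$ yields $\rho_A+\rho_B\le2\rho$, and concavity gives $\rho_A^\theta+\rho_B^\theta\le2\rho^\theta$. Moreover,

$$\sum_{i\in S}t_i^2=\sum_{i\in S}d_i\,d_i^{-\theta}\ge\frac{\operatorname{vol}S}{(\rho_S\operatorname{vol}S)^{\theta}}\ge\frac{m^{2/r}}{\rho_S^{\theta}}.$$

By the Cauchy–Schwarz inequality,

$$\|\mathbf x\|^2\ge m^{2/r}\Big(\frac{(c+1)^2}{\rho_A^\theta}+\frac{(1-c)^2}{\rho_B^\theta}\Big)\ge\frac{4m^{2/r}}{\rho_A^\theta+\rho_B^\theta}\ge\frac{2m^{2/r}}{\rho^\theta}.$$

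Using this in (3.1) proves (3.3).

Now let $G$ be a single edge. Its weight affects neither $\mathcal L$ nor $h_G$, so take it to be $1$. Then $h_G=2/r$, and the right side of (3.3) is $r(4/r)^{r/2-1}$. A unit vector $\mathbf y\in H$ has $\sum_iy_i=0$, and therefore

$$\sum_{i<j}(y_i-y_j)^2=r,\qquad \sum_{i<j}(y_i-y_j)^4=r\sum_iy_i^4+3\ge4.$$

The first identity settles $r=2$. For $r\ge4$, apply Jensen's inequality to $z\mapsto z^{r/2-1}$ at the points $(y_i-y_j)^2$, with weights $(y_i-y_j)^2/r$. It gives $f(\mathbf y)\ge r(4/r)^{r/2-1}$. By Lemma 3.1, equality holds in (3.3). ∎

Every edge of $\partial A$ meets both sides, so $h_G\le1$. The additional factor in (3.3) is thus $1$ for $r=2$ and at most $(3/4)^{r/2-1}$ for $r\ge4$.

## 4. Conclusions.

For connected weighted even-uniform hypergraphs, the Cheeger inequality of [3] follows from one minimization over the span of the vectors $\mathbf u_{ij}$ and two estimates for a translated sign vector. A bound on the largest degree on each side of the cut improves the inequality for all even $r\ge4$, and a single edge attains the improved bound. As in [3], these are upper bounds on $\lambda_1$; no reverse inequality is claimed.
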